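\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rn}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}

\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{example}{\bf Example}
\newtheorem{rem}{\bf Remark}

\begin{document}

\title{Linear Convergence of Projected Pseudo-Mirror Descent\\ via a Single Completed Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Chakraborty, Rajawat, and Koppel on pseudo-mirror descent with compressed iterates in a Reproducing Kernel Hilbert Space (RKHS). It states that, under the Polyak--\L{}ojasiewicz condition, the expected sub-optimality decays linearly to a level set by the step-size and the compression budget. The original proof builds a projected pseudo-gradient and estimates its direction and its second moment separately. We show that these two estimates can be dispensed with. Once the square in the smoothness inequality is completed, the compression error occurs in only one place, and one elementary inequality removes it. The proof uses no auxiliary lemma and recovers the original constants. It also halves the second-order loss in the rate, which doubles the step-size limit imposed by smoothness. An example shows that a gradient identity adopted in the original paper has to be read as part of the hypotheses.
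\end{abstract}

\section{Introduction}\label{sec:introduction}

Densities and point process intensities are nonnegative, and an online estimator of either should stay nonnegative while using little memory. Pseudo-mirror descent \cite{yang} meets the first requirement through the choice of mirror map. It moves along \emph{pseudo-gradients} \cite{polyaktsypkin}, random directions that need only correlate positively with the gradient. The second requirement can be met by compressing each iterate with kernel orthogonal matching pursuit (KOMP) \cite{vincent,polk}. Chakraborty, Rajawat, and Koppel \cite{crk} combined the two ideas in an algorithm called SPPPOT. Their main result \cite[Theorem 1]{crk} quantifies the accuracy that compression costs.

The work in proving that result lies in the compression error. It is biased, it depends on the current sample, and it appears in both the linear and the quadratic term of the smoothness inequality. The proof in \cite{crk} follows it through each term in turn. Here we instead compare the new iterate with the point that an exact gradient step would have reached. Smoothness bounds the new risk in terms of the distance between these two points. The hypotheses on the pseudo-gradient control that distance before compression, and compression changes it by at most the budget. Specifically, we:
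\begin{enumerate}[(i)]
\item prove \cite[Theorem 1]{crk} from this one comparison, with its constants and on a step-size range containing the original one (Theorem \ref{thm:main}, Sec.~\ref{sec:convergence});
\item exhibit a run of the algorithm on which our one-step inequality is an equality at every iteration (Example \ref{eg:tight});
\item make explicit which gradient the hypotheses must refer to (Remark \ref{rem:gradient} and Appendix \ref{app:gradient}).
\end{enumerate}
The model order bound and the Quasi--Newton analysis of \cite{crk} are separate results and are not treated here.

\smallskip
\noindent{\bf Additional Context.}
Deriving a linear rate from smoothness and gradient domination goes back to Polyak \cite{polyak}; see also \cite{karimi}. We keep this outer frame, as does \cite{crk}. The two calculations inside it also have precedents. The completed square is the one that Friedlander and Schmidt \cite[Eq.~(2.3)]{friedlander} use for inexact gradient descent with step-size $1/L$. Beznosikov et al.\ \cite[Sec.~2.1]{beznosikov} observed that a correlation bound and a second-moment bound make a rescaled direction a contractive approximation of the gradient. Our inequality \eqref{eq:residual} is their calculation with an additive constant. The contribution of this note is to combine the two so that the compressed direction never has to be analyzed.

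The closest general results concern biased stochastic gradient descent. Ajalloeian and Stich \cite[Lemma 2, Theorem 6]{ajalloeian} also collect the bias in one square. They start, however, from pointwise bounds on the bias and the noise of the direction actually taken, and these are not among the hypotheses of \cite{crk}. Demidovich et al.\ \cite[Assumption 9, Sec.~6.2]{demidovich} start from a correlation bound and a second-moment bound for the direction actually taken. Checking those for SPPPOT requires the two estimates that we avoid.

\section{Problem Formulation}\label{sec:problem}

\noindent{\bf Notation.} Throughout, $\cH$ is a real RKHS on a set $\cX$ with kernel $\kappa$. We identify $\cH$ with its dual, so one norm $\norm{\cdot}$ serves for both. The symbol $\EE$ denotes total expectation.

Given a loss $\ell$ and independent copies $\x_0,\x_1,\dots$ of a random point $\x\in\cX$, the goal is to minimize the risk
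\begin{align}
R(f):=\EE[\ell(f(\x))].
\end{align}
As in \cite{crk}, nonnegativity is left to the mirror map and is not imposed as a hard constraint. We write $f^\star$ for a minimizer of $R$ over a set that contains the range of the map $\nabla\psi^\ast$ defined next.

\subsection{Mirror Map and Gradients}

Let $\psi$ be the strongly convex functional that generates the Bregman divergence, and let $\psi^\ast$ be its Fenchel conjugate, so that $\nabla\psi^\ast=(\nabla\psi)^{-1}$. The risk in mirror coordinates is $R_\psi:=R\circ\nabla\psi^\ast$. For an iterate $f_t$ we set
\begin{align}
z_t:=\nabla\psi(f_t),\qquad G_t:=\nabla R_\psi(z_t),\qquad\text{and note that}\quad R_\psi(z_t)=R(f_t).
\end{align}

\begin{rem}\label{rem:gradient}{\bf (The gradient identity)}
In \cite[Sec.~II-A]{crk} the identity $\nabla R_\psi(\nabla\psi(f))=\nabla R(f)$ is adopted for the whole analysis, and $G_t$ is accordingly written $\nabla R(f_t)$. Under that identity, the hypotheses of \cite[Theorem 1]{crk} give the assumptions of Sec.~\ref{sec:convergence} with the same constants. The identity is true for $\psi=\frac12\ns{\cdot}$, but in general the chain rule contributes a factor $\nabla^2\psi^\ast$. We therefore state the assumptions for $G_t$, which makes the theorem valid for every $\psi$. If they are instead imposed on the ordinary gradient of $R$ and the identity fails, the algorithm can diverge for every step-size (Appendix \ref{app:gradient}).
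\end{rem}

\section{Projected Pseudo-Mirror Descent}\label{sec:algorithm}

Fix a step-size $\eta>0$ and a compression budget $\epsilon\ge0$. At time $t\ge 0$, SPPPOT forms a pseudo-gradient $g_t$ from the sample $\x_t$ and computes
\begin{align}\label{eq:algorithm}
\tilde z_{t+1}=z_t-\eta g_t,\qquad z_{t+1}=\mathrm{KOMP}(\tilde z_{t+1},\epsilon),\qquad f_{t+1}=\nabla\psi^\ast(z_{t+1}).
\end{align}
KOMP greedily deletes atoms $\kappa(\x_n,\cdot)$ from the expansion of $\tilde z_{t+1}$ and refits the remaining weights by least squares. It continues as long as the result stays within distance $\epsilon$ of $\tilde z_{t+1}$. Hence
\begin{align}\label{eq:update}
z_{t+1}=z_t-\eta g_t+e_t,\qquad \norm{e_t}\le\epsilon .
\end{align}
The proof uses nothing else about the algorithm.

\section{Convergence Analysis}\label{sec:convergence}

We abbreviate
\begin{align}
\Delta_t:=\EE[R(f_t)-R(f^\star)]\ge 0,\qquad \Gamma_t:=\EE\ns{G_t},\qquad m_t:=\EE\ip{G_t}{g_t}.
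\end{align}
As is implicit in \cite{crk}, the moments that appear in the following conditions are understood to be finite.

\begin{assumption}\label{as:corr}
There is $D>0$ with $m_t\ge D\,\Gamma_t$ for all $t$.
\end{assumption}
\begin{assumption}\label{as:finite}
The initial gap $\Delta_0$ is finite.
\end{assumption}
\begin{assumption}\label{as:pl}
There is $\lambda>0$ with $\ns{G_t}\ge2\lambda\,[R(f_t)-R(f^\star)]$ for all $t$.
\end{assumption}
\begin{assumption}\label{as:smooth}
There is $L>0$ such that, for all $z$ and $d$,
\begin{align}\label{eq:smooth}
R_\psi(z+d)\le R_\psi(z)+\ip{\nabla R_\psi(z)}{d}+\tfrac L2\ns{d}.
\end{align}
\end{assumption}
\begin{assumption}\label{as:moment}
There are constants $b,c$ with $\EE\ns{g_t}\le b^2+c^2m_t$ for all $t$.
\end{assumption}

Each of these comes from the assumption with the same number in \cite{crk}. There $m_t$ is written $\EE\ip{G_t}{\EE[g_t|\cF_t]}$, where $\cF_t$ is generated by the earlier samples. This is the same number, because $G_t$ is $\cF_t$-measurable. Assumption \ref{as:corr} is stated there for $f_t\neq f^\star$; at the minimizer $G_t=0$ and both sides vanish. Assumption \ref{as:finite} is the consequence that \cite{crk} draws from its bound on $\norm{f^\star}$. Assumption \ref{as:pl} is the Polyak--\L{}ojasiewicz condition. Assumption \ref{as:smooth} is $L$-smoothness, and follows from an $L$-Lipschitz gradient by integration along a segment. Together with \eqref{eq:update}, it shows inductively that every $\Delta_t$ is finite. Our $L$, and the parameter $\omega$ below, are called $L_1$ and $\omega_1$ in \cite{crk}.

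\subsection{Accuracy under a Constant Compression Budget}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:corr}--\ref{as:moment} hold, and run \eqref{eq:algorithm} with step-size $\eta>0$ and budget $\epsilon=\alpha\eta$. Fix $\omega>\frac1{2D}$ and put
\begin{align*}
q_1=2\lambda\Big(D-\frac1{2\omega}\Big),\qquad q_2=2\lambda DLc^2,\qquad
C=L\eta^2b^2+\Big(\frac{\eta\omega}{2}+L\eta^2\Big)\alpha^2 .
\end{align*}
If $0<\rho\le\min(1,\;q_1\eta-\frac12q_2\eta^2)$, then for all $t\ge0$,
\begin{align}\label{eq:main}
\EE[R(f_{t+1})-R(f^\star)]\le(1-\rho)^{t+1}\,\EE[R(f_0)-R(f^\star)]+\frac C\rho .
\end{align}
\end{theorem}

The statement in \cite{crk} is the case $\rho=q_1\eta-q_2\eta^2$ with $\eta<\min(1/q_1,\,q_1/q_2)$, where $q_1/0=\infty$. This $\rho$ is admissible, since $0<\rho\le q_1\eta-\frac12q_2\eta^2\le q_1\eta<1$. The exponent there is $t$, which \eqref{eq:main} implies.

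\begin{proof}
Put $h=L\eta$ and $\beta=Dh(2-hc^2)$. The condition $\rho\le q_1\eta-\frac12q_2\eta^2$ reads $L\rho/\lambda\le\beta-h/\omega$. In particular $\beta>0$, that is, $hc^2<2$. Expanding the square and applying Assumption \ref{as:moment} and then Assumption \ref{as:corr} gives
\begin{align}\label{eq:residual}
\EE\ns{G_t-hg_t}\le\Gamma_t-h(2-hc^2)\,m_t+h^2b^2\le(1-\beta)\Gamma_t+h^2b^2 .
\end{align}
Apply \eqref{eq:smooth} at $z_t$ with $d=e_t-\eta g_t$, and complete the square: $2L\ip{G_t}{d}+L^2\ns d=\ns{G_t+Ld}-\ns{G_t}$. For any $\theta>0$,
\begin{align}
2L(\Delta_{t+1}-\Delta_t)&\le\EE\ns{(G_t-hg_t)+Le_t}-\Gamma_t\nonumber\\
&\le(1+\theta)\big[(1-\beta)\Gamma_t+h^2b^2\big]+(1+\theta^{-1})\,h^2\alpha^2-\Gamma_t ,\label{eq:step}
\end{align}
where the second line uses $\ns{u+v}\le(1+\theta)\ns u+(1+\theta^{-1})\ns v$, then \eqref{eq:residual} and $\norm{Le_t}\le h\alpha$.

Take $\theta=h/(h+\omega)$, so that $\theta\le\min(1,h/\omega)$. The coefficient of $\Gamma_t$ in \eqref{eq:step} is $\theta-\beta-\theta\beta\le h/\omega-\beta\le-L\rho/\lambda$. The other terms sum to at most $2h^2b^2+(2h^2+h\omega)\alpha^2=2LC$. By Assumption \ref{as:pl}, therefore,
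\begin{align}
\Delta_{t+1}\le\Delta_t-\frac{\rho}{2\lambda}\Gamma_t+C\le(1-\rho)\Delta_t+C .
\end{align}
Equivalently, $\Delta_{t+1}-C/\rho\le(1-\rho)(\Delta_t-C/\rho)$. Since $1-\rho\ge0$, iterating yields \eqref{eq:main}.
\end{proof}

The vector inside the first norm of \eqref{eq:step} is $L(z_{t+1}-y_t)$, where $y_t=z_t-G_t/L$ is the exact gradient step. This is the comparison described in Sec.~\ref{sec:introduction}, and it explains the saving. The error $e_t$ enters \eqref{eq:smooth} through two cross terms, $\ip{G_t}{e_t}$ and $-h\ip{g_t}{e_t}$. In \cite{crk} the first is bounded by Young's inequality, and the second by a lemma on the second moment of the projected pseudo-gradient $(z_t-z_{t+1})/\eta$. Their sum is the single term $\ip{G_t-hg_t}{e_t}$. Its first factor is already controlled by \eqref{eq:residual}, the same inequality that supplies the descent.

The second-moment lemma of \cite{crk} doubles the weight of $\EE\ns{g_t}$. Omitting it is what replaces $q_2$ by $q_2/2$, so that Theorem \ref{thm:main} gives a linear rate for every $\eta<2q_1/q_2$. The next example shows that \eqref{eq:step} can be exact. It realizes with KOMP an error floor of the kind found in \cite[Remark 5]{ajalloeian} for general biased oracles.

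\begin{example}\label{eg:tight}\textit{Compression that cancels every step.}
Let $\cX$ be a single point and $\kappa=1$, so that $\cH=\Rn$. Take $\alpha>0$ and
\begin{align*}
\psi(f)=\tfrac12f^2,\qquad R(f)=\tfrac\lambda2\Big(f-\frac{\alpha}{\lambda D}\Big)^2,\qquad g_t=DG_t,\qquad z_0=0 .
\end{align*}
The assumptions hold with $L=\lambda$, $b=0$ and $c^2=D$. Since $\tilde z_1=\eta\alpha=\epsilon$, KOMP deletes the only atom. Thus $z_t=0$, $\Gamma_t=\alpha^2/D^2$ and $\Delta_t=\alpha^2/(2\lambda D^2)$ for all $t$. Here $1-\beta=(1-hD)^2$. If $hD<1$ and $\theta=hD/(1-hD)$, the right-hand side of \eqref{eq:step} equals $-hD\,\Gamma_t+h\alpha^2/D=0$, and so does the left-hand side. Moreover, for $\omega=1/D$ and $\rho=q_1\eta-q_2\eta^2$, the radius $C/\rho$ tends to the actual gap $\alpha^2/(2\lambda D^2)$ as $\eta\to0$.
\end{example}

\section{Conclusion}

We proved the convergence theorem for SPPPOT by measuring how far each iterate lands from an exact gradient step. One estimate of that distance accounts for both the descent and the compression error, so the projected pseudo-gradient and its lemma are not needed. The argument applies unchanged to any compression rule that satisfies \eqref{eq:update}.

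\appendices
\section{Divergence without the Gradient Identity}\label{app:gradient}

This appendix justifies the last sentence of Remark \ref{rem:gradient}. It is not used in the proof of Theorem \ref{thm:main}.

Let $\x$ be uniform on $\cX=\{(1,1),(0,1)\}$ and let $\kappa$ be the linear kernel. Then $\cH$ is Euclidean $\Rn^2$, with $f(\x)=\ip f\x$. For $\ell(s)=s^2$ and $f=(u,v)$ we get $R(f)=\frac12[(u+v)^2+v^2]$ and $f^\star=0$. Choose
\begin{align*}
\psi(f)=\tfrac12\ip{f}{Af},\qquad A=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}\succ0,\qquad
g_t=\frac12\begin{pmatrix}1&-3\\3&1\end{pmatrix}\nabla R(f_t),
\end{align*}
where $\nabla R$ is the ordinary gradient. Then
\begin{align*}
\ip{\nabla R(f_t)}{g_t}=\tfrac12\ns{\nabla R(f_t)},\qquad \ns{g_t}=5\ip{\nabla R(f_t)}{g_t}.
\end{align*}
The risk $R$ is a positive definite quadratic, so it satisfies the Polyak--\L{}ojasiewicz condition, and $R_\psi$ is a quadratic, so it is smooth. Hence Assumptions \ref{as:corr}--\ref{as:moment} hold with $\nabla R(f_t)$ in place of $G_t$, and with $D=\frac12$, $b=0$, $c^2=5$.

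Suppose that $f_t=(s,0)$ with $s>\epsilon$. Then $\nabla R(f_t)=(s,s)$, $z_t=Af_t=(s,-2s)$ and $g_t=-z_t$, so $\tilde z_{t+1}=(1+\eta)z_t$. The distances from this vector to the lines spanned by the atoms $(0,1)$ and $(1,1)$ are $(1+\eta)s$ and $3(1+\eta)s/\sqrt2$. Both exceed $\epsilon$, so KOMP keeps a copy of each atom and returns $z_{t+1}=\tilde z_{t+1}$. Starting from $f_0=(s_0,0)$ with $s_0>\epsilon$, we obtain $f_t=(1+\eta)^tf_0$. These functions are nonnegative on $\cX$, and
\begin{align*}
R(f_t)-R(f^\star)=\tfrac12(1+\eta)^{2t}s_0^2\longrightarrow\infty\qquad\text{for every }\eta>0 .
\end{align*}

\end{document}
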